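# INVERSION-FREE ITERATIONS IN BANACH SPACES: THE LEAST WORST-CASE ERROR AFTER A GIVEN NUMBER OF ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equations in real Banach spaces which satisfy a power series majorant condition, such as that of Kantorovich. We admit all deterministic algorithms which multiply and apply derivatives but neither invert nor inspect them. Cost is measured in rounds of parallel operations, and the worst case is taken over all spaces. If a round is one layer of products $Af'(x)B$, of products $Af(x)$, or of both, we prove that the processes of Ulm and Moser have exactly the least possible error at every step. We also find the least error when each evaluation and each product of two factors takes a round. In that model, for a majorant with a quadratic term and a simple least fixed point, the best order of convergence is $1.3247\ldots$ per round.

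## 1. INTRODUCTION

An error estimate is usually called sharp if it is attained, for the process under study, by some equation satisfying the hypotheses. Estimates which are sharp at every step are known for Newton's method [9] and, through nondiscrete induction, for many of its modifications [17]. They leave open whether another process could do better with the same means.

We settle this question for the inversion-free modification of Newton's method. Given a point $x$ and an approximate inverse $G$ of $f'(x)$, consider the two operations

$$G' = (2 - Gf'(x))\,G, \tag{1}$$

$$x' = x - Gf(x). \tag{2}$$

Ulm [20] performs them alternately and Moser [14] simultaneously; see also [3], [6], [8], [11]. Potra and Pták [16] proved that the alternating process converges under a condition of Kantorovich type. They obtained its rate of convergence, a function of two parameters, from the scalar equation $x^2=a^2$.

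We show that this rate is the best possible for all inversion-free algorithms with the same succession of rounds. The competitor may keep any number of operators, use any finite number of points in each round, and compute whatever it likes from the vectors it has received. It cannot lower the worst-case error at any step (Theorem 5.2). The same is true for every order of the operations (1) and (2). For example, in the limiting case of the Kantorovich condition the least error decreases by the asymptotic factor $0.647\ldots$ per pair of rounds, whereas Newton's method has the factor $\frac12$.

The operation (1) involves a product of three factors. We therefore also study the model in which every evaluation and every product of two factors takes one round. We construct an exactly optimal process for it (Theorem 6.2). For a majorant with a quadratic term and a simple least fixed point, its order is the real root of $\lambda^3=\lambda+1$, and a simple variant of Ulm's process already has this order (Theorem 6.3).

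The exact bounds concern the worst case over all Banach spaces. They say nothing about a fixed finite dimension, where a derivative can be recovered from its action on a basis. The lower bounds are obtained in nonseparable spaces; separable ones suffice for algorithms which only form linear combinations.

The earlier lower bounds for iterations known to us, such as [12] and [21], concern asymptotic order and efficiency. Our lower bound uses a resisting oracle in the manner of Nemirovsky and Yudin [15]; an exact bound of that type for convex minimization is due to Drori [4]. We expand the solution over trees, as Esparza, Kiefer and Luttenberger [5] did to identify Newton's iterates with trees of bounded Strahler number. Splitting a tree along a path is the basic device of parallel evaluation of expressions [1], [13], [18], where the number $\lambda$ occurs in an upper bound [2]. The point of our proof is that (1) and (2) collect, each exactly once, *all* the trees within the reach of an inversion-free algorithm.

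We record first two identities, used in a similar form in [16].

**1.1.** *Let $G,D,D'$ be linear operators and $y,y',d$ vectors. Put $E=1-GD$ and $p=-Gy$. Let $G'=KG$, where either $K=1$, $\nu=1$, or $K=1+E$, $\nu=2$. Then*

$$1-G'D' = E^\nu+G'(D-D'),$$

$$-G'y' = K\big[(p-d)+Ed-G(y'-y-Dd)\big].$$

Proof. We have $1-K(1-E)=E^\nu$ and $(p-d)+Ed=-G(y+Dd)$.

## 2. MAJORANTS AND ALGORITHMS

A *majorant* is a series $\varphi(t)=\sum c_mt^m$ with nonnegative coefficients, convergent for $|t|<R$, which has a fixed point in $(0,R)$. We assume that $c_0>0$ and that $\varphi$ is not affine. The least positive fixed point is denoted by $t_*$. By strict convexity,

$$0<\varphi(t)-t<(1-\varphi'(t))(t_*-t)\qquad (0\le t<t_*). \tag{3}$$

Let $X$ be a real Banach space. The class $\mathcal K(\varphi,X)$ consists of the Fréchet differentiable mappings $P$ of the ball $|x|<R$ into $X$ such that

1° $|P(0)|\le c_0$ and $|P'(0)|\le c_1$,

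2° $|P'(x+d)-P'(x)|\le\varphi'(|x|+|d|)-\varphi'(|x|)$ whenever $|x|+|d|<R$.

For this form of the majorant condition see [7]. The equation to be solved is

$$f(x)=x-P(x)=0 .$$

A mapping $F$ between two spaces, with a starting point $z$ and an approximate inverse $G$, is brought to this form by setting $f(x)=GF(z+x)$. The majorant

$$\varphi(t)=c_0+c_1t+c_2t^2,\qquad c_1<1,\quad 4c_0c_2\le(1-c_1)^2, \tag{4}$$

expresses the Kantorovich hypotheses with Lipschitz constant $2c_2$. The majorant $\beta+\gamma t^2/(1-\gamma t)$, with $\beta\gamma\le3-2\sqrt2$, covers the point estimates introduced by Smale [19].

**2.1.** *Let $P\in\mathcal K(\varphi,X)$. If $|x|\le t$, $|x'-x|\le t'-t$ and $t'<R$, then*

$$|P'(x)|\le\varphi'(t),\qquad |P'(x')-P'(x)|\le\varphi'(t')-\varphi'(t),$$

$$|P(x')-P(x)-P'(x)(x'-x)|\le\varphi(t')-\varphi(t)-\varphi'(t)(t'-t).$$

*The mapping $P$ has exactly one fixed point $x_*$ with $|x_*|\le t_*$.*

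Proof. The difference $\varphi'(t+s)-\varphi'(t)$ increases with $t$ and with $s$. This gives the first two inequalities, and the third follows by integration. Together they imply $|P(x')-P(x)|\le\varphi(t')-\varphi(t)$.

Let $y_n$ and $s_n$ be the iterates of $0$ under $P$ and $\varphi$. Then $s_n\uparrow t_*$ and $|y_{n+1}-y_n|\le s_{n+1}-s_n$, so $y_n$ converges to a fixed point. Every fixed point $x$ with $|x|\le t_*$ satisfies $|x-y_n|\le t_*-s_n$ by induction.

We now describe the algorithms. An algorithm is given $\varphi$ and $X$, but not $P$. It may choose vectors and bounded linear operators in any way whatever, as functions of the vectors it has received so far. These will be called *explicit*.

The operators built from derivatives of $f$ are *stored*: the algorithm may use them, but they are not shown to it. Explicit operators count as stored. It costs nothing to add stored operators or to multiply them by explicit ones.

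A *round* consists of finitely many operations whose arguments are all at hand when the round begins. In the following table $A,B$ are stored operators and $x,u$ are explicit vectors, $|x|<R$.

| Kind of round | Operators stored | Vectors received |
|---|---|---|
| S | $AB,\ Af'(x)B$ | none |
| V | none | $Au,\ Af(x),\ Af'(x)u$ |
| M | $AB,\ Af'(x)B$ | $Au,\ Af(x),\ Af'(x)u$ |
| U | $AB,\ f'(x)$ | $Au,\ f(x),\ f'(x)u$ |

A *schedule* $\Sigma$ is a finite sequence of kinds. After its last round the algorithm returns an explicit vector $\hat x$. The least worst-case error is

$$\varepsilon(\varphi,\Sigma)=\sup_X\ \inf\ \sup_{P\in\mathcal K(\varphi,X)}|\hat x-x_*| ,$$

where the infimum is taken over all algorithms on $X$ with schedule $\Sigma$.

## 3. THE PROCESSES OF ULM AND MOSER

With a schedule composed of the kinds S, V, M we associate its *basic process*. It starts from $x_0=0$, $G_0=1$. It performs (1) in a round S, (2) in a round V, and both simultaneously in a round M. Thus SVSV… gives Ulm's process and MM… gives Moser's.

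Let $x_n,G_n$ be the state after $n$ rounds. Let $t_n,g_n$ be the corresponding numbers for $X=\mathbb R$, $P=\varphi$, and put

$$e_n=1-g_n(1-\varphi'(t_n)),\qquad r_n=g_n(\varphi(t_n)-t_n).$$

The next statement extends the argument of [16] to these schedules and majorants.

**3.1.** *The basic process is defined for every $P\in\mathcal K(\varphi,X)$. We have $t_n<t_*$, $g_n\ge1$, $0\le e_n<1$ and*

$$|x_n|\le t_n,\quad |G_n|\le g_n,\quad |1-G_nf'(x_n)|\le e_n,\quad |G_nf(x_n)|\le r_n, \tag{5}$$

$$|x_*-x_n|\le t_*-t_n. \tag{6}$$

Proof. The assertions preceding (6) hold for $n=0$ by 1° and (3). Suppose they hold for $n$. By (3) we have $0<r_n<t_*-t_n$, so that $t_n\le t_{n+1}<t_*$.

Apply 1.1 with $D,D'$ the derivatives and $y,y'$ the values of $f$ at $x_n,x_{n+1}$, and with $d=x_{n+1}-x_n$. One of the vectors $d$, $p-d$ equals $p$ and the other is zero. In particular $|d|\le t_{n+1}-t_n$. Furthermore,

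$$D-D'=P'(x_{n+1})-P'(x_n),\qquad -(y'-y-Dd)=P(x_{n+1})-P(x_n)-P'(x_n)d .$$

Hence $G_{n+1}$ and the right-hand sides in 1.1 are sums of products. By (5) and 2.1, the norm of each factor is at most the corresponding factor of the scalar process, which is nonnegative. This gives (5) for $n+1$, together with $g_{n+1}\ge1$ and $e_{n+1}\ge0$. The inequality $e_{n+1}<1$ follows from (3).

To prove (6), continue after round $n$ with rounds V only. The numbers $t_j$ increase to a fixed point of $\varphi$, hence to $t_*$. Therefore $x_j$ converges to a point $x$ with

$$|x-x_n|\le t_*-t_n,\qquad |x|\le t_*,\qquad G_nf(x)=0.$$

The operator $G_n$ is a product of factors $1+E$ with $|E|<1$, so it is invertible. Thus $x=x_*$.

## 4. THE EXTREMAL EQUATION

A *tree* is a finite expression $[\tau_1,\dots,\tau_m]$, $m\ge0$, whose *children* $\tau_i$ are trees. The tree without children is denoted by $\bullet$, and the countable set of all trees by $\mathcal T$.

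A *letter* is such an expression with $m\ge1$ and with one place left empty. Its $m-1$ children are its *side trees*. A *word* is a finite sequence of letters, possibly empty. For a letter $d$, the tree $d\tau$ is obtained by putting $\tau$ into the empty place. Words act on trees by composition.

The *mass* $\mu$ of a tree or letter with $m$ places is $c_m$ times the product of the masses of its children. The mass of a word is the product of the masses of its letters, and the mass of a set is the sum of the masses of its elements.

For $T\subset\mathcal T$, let $N(T)$ be the set of trees all of whose children lie in $T$. Let $L(T)$ be the set of letters all of whose side trees lie in $T$; it is never empty. Then

$$\mu(N(T))=\varphi(\mu(T)),\qquad \mu(L(T))=\varphi'(\mu(T)). \tag{7}$$

The iterates of the empty set under $N$ increase to $\mathcal T$. Hence $\mu(\mathcal T)=t_*$.

Given a schedule, we define sets of trees $T_n$ and sets of words $W_n$. The set $T_0$ is empty and $W_0$ consists of the empty word. Writing $T=T_{n-1}$ and $W=W_{n-1}$, we set:

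| Kind of round $n$ | $W_n$ | $T_n$ |
|---|---|---|
| S | $WW\cup WL(T)W$ | $T$ |
| V | $W$ | $WN(T)$ |
| M | $WW\cup WL(T)W$ | $WN(T)$ |
| U | $WW\cup L(T)$ | $WT\cup N(T)$ |

**4.1.** *The sets $T_n$ and $W_n$ increase with $n$. The set $T_n$ contains the children of its elements. The set $W_n$ contains all segments of its elements, and their letters belong to $L(T_n)$.*

Proof. We use induction. The sets increase because $W$ contains the empty word and $T\subset N(T)$. The assertions about words can be read off from the table.

Every element of $T_n$ is of the form $w\tau$ with $w\in W$ and $\tau\in N(T)$, as specified in the table. If $w$ is empty, its children lie in $T$. If $w=dw'$, they are the side trees of $d$, which lie in $T$, and the tree $w'\tau$, which lies in $T_n$.

Let $\Gamma$ be a set and let $X$ be $\ell^1(\Gamma)$ or $\ell^2(\Gamma)$. For an injection $\pi:\mathcal T\to\Gamma$, whose values will be called *labels*, define $P_\pi$ by

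$$P_\pi(x)\big(\pi[\tau_1,\dots,\tau_m]\big)=c_m\,x(\pi\tau_1)\cdots x(\pi\tau_m).$$

The coordinates of $P_\pi(x)$ outside $\pi(\mathcal T)$ are zero.

The term of degree $m$ is $c_m$ times an $m$-linear mapping of norm one. Hence $|P_\pi''(x)|\le\varphi''(|x|)$, and $P_\pi\in\mathcal K(\varphi,X)$. The vector supported in $\pi(\mathcal T)$ with coordinates $\mu(\tau)$ is a fixed point of norm at most $t_*$. Therefore

$$x_*(\pi\tau)=\mu(\tau). \tag{8}$$

Denote by $\sigma(x)$ the set of trees $\tau$ with $x(\pi\tau)\ne0$. Then

$$\operatorname{supp}P_\pi(x)\subset\pi\big(N(\sigma(x))\big),\qquad \operatorname{supp}P_\pi'(x)u\subset\pi\big(L(\sigma(x))\,\sigma(u)\big). \tag{9}$$

To deal with arbitrary explicit operators we use a case of the free set theorem [10]. *Let $\Gamma$ have cardinality $\aleph_2$, and let a countable set $H(\gamma)\subset\Gamma$ be given for each $\gamma\in\Gamma$. Then there is a subset of $\Gamma$ of cardinality $\aleph_2$ such that $\gamma'\notin H(\gamma)$ for any two distinct elements $\gamma,\gamma'$ of it.*

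**4.2.** *Let $\Gamma$ have cardinality $\aleph_2$ and let $X$ be $\ell^1(\Gamma)$ or $\ell^2(\Gamma)$. For every algorithm on $X$ with $n$ rounds there is an injection $\pi$ such that the output for $P_\pi$ satisfies $\sigma(\hat x)\subset T_n$. In $\ell^1(\Gamma)$ we then have*

$$|\hat x-x_*|\ge t_*-\mu(T_n). \tag{10}$$

Proof. We label the trees of $T_k\setminus T_{k-1}$ during round $k$. At the same time we construct a countable set $C_k\supset\pi(T_k)$ which all later labels will avoid. We start with $C_0=\emptyset$.

Suppose the first $k-1$ rounds have been answered. This determines the finitely many explicit vectors and operators used in rounds $1,\dots,k$.

Call a set $C\subset\Gamma$ *closed* if each of these operators maps the unit vectors at the points of $C$ to vectors supported in $C$. By continuity, it then preserves the subspace of vectors supported in $C$. Let $H(C)$ be the least closed set containing $C$. It is the union of the sets $H(\gamma)$, $\gamma\in C$, and each of these is countable because every vector has countable support.

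Let $C_k'$ be the least closed set containing $C_{k-1}$ and the supports of the explicit vectors. It is countable. By the free set theorem we may give the trees of $T_k\setminus T_{k-1}$ distinct labels outside $C_k'$, in such a way that none of these labels lies in the closure of another. Put

$$C_k=C_k'\cup H(\pi(T_k)).$$

We claim that the vectors requested in round $k$ are the same for all injective extensions of $\pi$ which map the remaining trees outside $C_k$. Fix such an extension and write $P=P_\pi$.

An explicit vector $y$ used in a round $j\le k$ is supported in $C_j'$, so that $\sigma(y)\subset T_{j-1}$. Substitute $f'=1-P'$ and compare the two tables. By induction, every stored operator at hand before round $k$ is a finite sum of products

$$Q_0P'(y_1)Q_1\cdots P'(y_m)Q_m,\qquad L(\sigma(y_1))\cdots L(\sigma(y_m))\subset W_{k-1}, \tag{11}$$

with explicit operators $Q_i$. A requested vector is a linear combination of such products applied to $u$, $P(x)$ or $P'(x)u$. In a round U, the last two vectors occur only by themselves.

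Suppose that $Z\subset T_k$ and that $v$ is supported in $C_k'\cup H(\pi(Z))$. Then the same is true of $Q_iv$, and the choice of the labels gives $\sigma(Q_iv)\subset T_{k-1}\cup Z$. By (9), the vector $P'(y_i)Q_iv$ is supported in $\pi(Z')$, where

$$Z'=L(\sigma(y_i))\,(T_{k-1}\cup Z).$$

Evaluate (11) from right to left. Start with $Z=\emptyset$ for the vector $u$, and with $Z=N(T_{k-1})$ for $P(x)$ and $P'(x)u$. By (11) and 4.1, every tree which arises has the form $w\tau$ with $w\in W_{k-1}$ and $\tau\in N(T_{k-1})$. In a round U, moreover, either $\tau\in T_{k-1}$ or $w$ is empty.

In all cases the tree lies in $T_k$. The preceding step may therefore be repeated to the end, and the calculation involves no labels other than those of $T_k$. This proves the claim, and we answer the round accordingly.

After round $n$, label the remaining trees outside $C_n\cup\operatorname{supp}\hat x$. All our answers are correct for the resulting $P_\pi$, and $\sigma(\hat x)\subset T_n$. Now (10) follows from (8).

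The proof has three further consequences.

1° The kind of a round need not be known before that round. The algorithm may therefore choose its schedule as it goes.

2° The bound persists if higher derivatives, with explicit vectors in the additional arguments, are admitted wherever $f'(x)$ is. They obey the analogue of (9).

3° Suppose the only explicit operators are scalars and the only explicit vectors are linear combinations of those received. Then no choice of labels is needed. The single equation with $\Gamma=\mathcal T$ and $\pi$ the identity serves for all such algorithms and all $n$.

## 5. OPTIMALITY OF THE BASIC PROCESS

It remains to compare the bounds (6) and (10).

**5.1.** *For every schedule composed of the kinds* S, V, M *we have*

$$\mu(T_n)=t_n,\qquad \mu(W_n)=g_n .$$

Proof. This holds for $n=0$. Suppose that $T,W$ have masses $t,g$ before a round, and write $L=L(T)$.

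Consider first $W'=WW\cup WLW$, and put $\partial W=WL\setminus W$. By 4.1 every nonempty word of $W$ lies in $WL$. Hence (7) gives

$$\mu(\partial W)=g\varphi'(t)-(g-1).$$

We show that concatenation is a bijection of $\partial W\times W$ onto $W'\setminus W$. If $b\in\partial W$ and $w\in W$, then $bw\in W'\setminus W$. The word $b$ can be recovered from $bw$ as its shortest initial segment outside $W$.

Conversely, every word of $W'\setminus W$ may be written as $w_1dw_2$ with $w_1,w_2\in W$ and $d\in L$. (For a word of $WW$, split off the first letter of the second factor.) Its shortest initial segment outside $W$ belongs to $\partial W$ and contains $w_1d$. The rest of the word is a segment of $w_2$, and so it belongs to $W$. Consequently

$$\mu(W')=g+\mu(\partial W)\,g=\big(2-g(1-\varphi'(t))\big)g .$$

This is the operation (1).

Consider next $T'=WN(T)$, and put $\partial T=N(T)\setminus T$. By (7), $\mu(\partial T)=\varphi(t)-t$. We show that $(w,\tau)\mapsto w\tau$ is a bijection of $W\times\partial T$ onto $T'\setminus T$.

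Let $w\in W$ and $\tau\in\partial T$. By 4.1, the subtrees of $w\tau$ outside $T$ are precisely those on the path from the root down to $\tau$, both ends included. Thus $w\tau\notin T$, and this tree determines $w$ and $\tau$.

Conversely, let $w\tau\notin T$ with $w\in W$ and $\tau\in N(T)$. Write $w=w_1w_2$, where $w_2$ is the shortest final segment with $w_2\tau\notin T$. Then $w_1\in W$ and $w_2\tau\in\partial T$. Consequently

$$\mu(T')=t+g(\varphi(t)-t).$$

This is the operation (2).

**5.2. Theorem.** *Let $\varphi$ be a majorant and let $\Sigma$ be a schedule of $n$ rounds of the kinds* S, V, M. *Then*

$$\varepsilon(\varphi,\Sigma)=t_*-t_n .$$

*More precisely:*

1° *in every Banach space $X$, the error of the basic process is at most $t_*-t_n$ for all $P\in\mathcal K(\varphi,X)$;*

2° *in the space $X=\ell^1(\Gamma)$ of* 4.2, *every algorithm with schedule $\Sigma$ has error at least $t_*-t_n$ for some $P\in\mathcal K(\varphi,X)$.*

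Proof. The first assertion is (6). The second follows from (10) and 5.1.

The basic process keeps one vector and one operator, and it makes no use of $\varphi$. It is thus optimal for all majorants at once. Since it needs only one operation in a round S or V, the theorem also settles the case where the operations themselves are counted.

**5.3.** *Suppose an algorithm may perform, in any adaptively chosen order, $m$ single operations of the kind* S *and $k$ of the kind* V. *Then the least worst-case error is the minimum of $t_*-t_{m+k}$ over the $\binom{m+k}{m}$ possible orders.*

Proof. Regard each operation as a round, and use 5.2 together with remark 1° after 4.2.

We now specialize to the Kantorovich hypotheses.

**5.4.** *Let $\varphi$ be the majorant* (4). *Put*

$$a=\frac{\big((1-c_1)^2-4c_0c_2\big)^{1/2}}{2c_2},\qquad \xi_0=\frac{1-c_1}{2c_2},\qquad \eta_0=c_1,$$

$$\xi_{n+1}=\xi_n-(1-\eta_n^2)\frac{\xi_n^2-a^2}{2\xi_n},\qquad \eta_{n+1}=1-(1-\eta_n^2)\frac{\xi_{n+1}}{\xi_n}.$$

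*Then $\varepsilon(\varphi,(\mathrm{SV})^n)=\xi_n-a$.*

*If $a=0$, the quotient of two successive errors tends to $\frac12(1+\eta^2)=0.647\ldots$, where $\eta$ is the real root of $\eta^3+\eta^2+\eta=1$. For the schedules $\mathrm M^n$ the corresponding limit is $2^{-1/2}$.*

Proof. With $\xi=\xi_0-t$ we have $\varphi(t)-t=c_2(\xi^2-a^2)$ and $1-\varphi'(t)=2c_2\xi$. The recurrences are therefore (1) and (2), written for $\xi_n=\xi_0-t_{2n}$ and $\eta_n=e_{2n}$.

For $a=0$ they become

$$\xi_{n+1}/\xi_n=\tfrac12(1+\eta_n^2),\qquad \eta_{n+1}=\tfrac12(1+\eta_n^4).$$

The last mapping is increasing. It lies above the identity on $[0,\eta)$ and below it on $(\eta,1)$. Hence $\eta_n\to\eta$.

For Moser's process put $u_n=\frac12(1-e_n)\in(0,\frac12]$. The quotient of the errors is $1-u_n$, and $u_{n+1}=2u_n(1-u_n)^2$. This mapping takes $(0,\frac12]$ into $(0,\frac13)$, where it is increasing. It lies above the identity to the left of $1-2^{-1/2}$ and below it to the right. Hence $u_n\to1-2^{-1/2}$.

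By Lemma 3.1 of [16], the number $\xi_n-a$ is the estimate $s(w^{(n)}(r_0,e_0))$ of that paper. In its notation the data are $e_0=c_1$, $r_0=(1+c_1)c_0$ and $g_0=2(1+c_1)c_2$. Our extremal equations satisfy the hypotheses of its Theorem 3.2 with these data. Thus no algorithm with the schedule SVSV… improves on the estimate of Potra and Pták.

## 6. ROUNDS OF UNIT LENGTH

In this section all rounds are of the kind U. A step of Ulm's process now takes three rounds: the first gives $f(x)$ and $f'(x)$, the second multiplies them by $G$, and the third multiplies $G$ and $Gf(x)$ by $2-Gf'(x)$. This yields the order $2^{1/3}=1.2599\ldots$ per round, which will turn out not to be the best.

Consider finite *strings* of symbols $\Delta_j$ and $\rho_j$, $j\ge0$, in which a symbol $\rho_j$ may occur only in the last place. The *time* of a string is defined by

$$h(\Delta_j)=h(\rho_j)=j+1,\qquad h(\omega)=1+\min\max\big(h(\omega'),h(\omega'')\big).$$

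The minimum is over all splittings $\omega=\omega'\omega''$ into nonempty parts. The empty string has time zero.

Restricting a bracketing of $\omega$ to a segment shows that the time of the segment is at most $h(\omega)$. There are only finitely many strings of time at most $n$, and their indices are less than $n$.

We call a string *admissible* if it is one of the $\rho_j$, or if it has the form $\Delta_i\omega$ with $\omega$ admissible and $i<h(\omega)$.

To each tree $\tau$ we assign recursively an admissible string $\omega(\tau)$, and we call $h(\omega(\tau))$ the *rank* of $\tau$. The *index* of a letter is the greatest rank of its side trees, or zero if it has none. Put $\omega(\bullet)=\rho_0$. For any other tree $\tau$, let $j$ be the greatest rank of its children.

- If at least two children have rank $j$, put $\omega(\tau)=\rho_j$.
- Otherwise $\tau=d\tau'$, where $\tau'$ has rank $j$ and $d$ has index $i<j$. Put $\omega(\tau)=\Delta_i\,\omega(\tau')$.

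**6.1.** *Every tree of $T_n$ has rank at most $n$.*

Proof. The definition gives

$$\text{if all children of }\tau\text{ have rank}\le k,\text{ then }\tau\text{ has rank}\le k+1. \tag{12}$$

We prove the statement by induction, together with the following one: if the letters of a word of $W_n$ have the indices $i_1,\dots,i_m$, then $h(\Delta_{i_1}\cdots\Delta_{i_m})\le n$. The inductive step for words is immediate from $W_n=W_{n-1}W_{n-1}\cup L(T_{n-1})$. The trees of $N(T_{n-1})$ are covered by (12).

It remains to consider $w\tau$ with $w=d_1\cdots d_m\in W_{n-1}$ and $\tau\in T_{n-1}$. Put $\tau_k=d_{k+1}\cdots d_m\tau$, and let $i_k$ be the index of $d_k$. Let $l\in\{0,\dots,m\}$ be the largest number such that $i_k$ is less than the rank of $\tau_k$ for $k=1,\dots,l$. Then

$$\omega(w\tau)=\Delta_{i_1}\cdots\Delta_{i_l}\,\omega(\tau_l),$$

and $\Delta_{i_1}\cdots\Delta_{i_l}$ has time at most $n-1$.

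If $l=m$, then $\tau_l=\tau$ has rank at most $n-1$. If $l<m$, all children of $\tau_l$ have rank at most $i_{l+1}\le n-2$, and (12) gives the same conclusion. Hence $w\tau$ has rank at most $n$.

We now give the symbols values. Put $x_0=0$, $\Delta_0=P'(0)$, $\rho_0=P(0)$ and, for $j\ge1$,

$$\Delta_j=P'(x_j)-P'(x_{j-1}),\qquad \rho_j=P(x_j)-P(x_{j-1})-P'(x_{j-1})(x_j-x_{j-1}).$$

Reading strings as products, define

$$x_n=\sum\{\omega:\ \omega\text{ admissible},\ h(\omega)\le n\}. \tag{13}$$

The right-hand side involves only $x_0,\dots,x_{n-1}$.

The point $x_n$ is obtained in $n$ rounds. Indeed, round $j+1$ yields $\Delta_j$ and $\rho_j$, and every longer string of time $n$ is the product of two strings of smaller time. The number of operations in a round grows rapidly with $n$.

**6.2. Theorem.** *Let $\varphi$ be a majorant, and let $s_n$ be the sequence* (13) *for $X=\mathbb R$, $P=\varphi$. Then*

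$$\varepsilon(\varphi,\mathrm U^n)=t_*-s_n .$$

*The process* (13) *is defined for every $P\in\mathcal K(\varphi,X)$ and satisfies $|x_*-x_n|\le t_*-s_n$.*

Proof. We show first that $s_n$ is the mass of the set of trees of rank at most $n$. This is clear for $n=0$. Assume it for all $j<n$.

For these $j$, by (7), the scalar value of $\Delta_j$ is the mass of the letters of index $j$. The scalar value of $\rho_0$ is $\mu(\bullet)$. For $j\ge1$, the number $\varphi(s_j)-\varphi(s_{j-1})$ is the mass of the trees whose children have greatest rank $j$. Subtracting $\varphi'(s_{j-1})(s_j-s_{j-1})$ removes those with just one such child. Hence the scalar value of $\rho_j$ is the mass of the trees with the string $\rho_j$.

If $\Delta_i\omega$ is admissible, the trees with this string are the trees $d\tau$ with $d$ of index $i$ and $\omega(\tau)=\omega$. Each is obtained exactly once. Thus the scalar value of an admissible string of time at most $n$ is the mass of the trees having that string. Summation proves our assertion.

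It follows that $s_n\uparrow t_*$. Moreover, 6.1 gives $\mu(T_n)\le s_n$, so that $\varepsilon(\varphi,\mathrm U^n)\ge t_*-s_n$ by (10).

Now let $P\in\mathcal K(\varphi,X)$. Suppose that $|x_j-x_{j-1}|\le s_j-s_{j-1}$ for $1\le j<n$. By 2.1 and the condition 1° defining the class, the norms of $\Delta_j$ and $\rho_j$, $j<n$, do not exceed their scalar values. The difference $x_n-x_{n-1}$ is the sum of the admissible strings of time exactly $n$. Therefore $|x_n-x_{n-1}|\le s_n-s_{n-1}$.

The series of all admissible strings thus converges absolutely. Its sum $x$ satisfies $|x-x_n|\le t_*-s_n$ for all $n\geq 0$. Group the strings $\Delta_i\omega$ according to $j=h(\omega)$ and use $\sum_{i<j}\Delta_i=P'(x_{j-1})$. We obtain

$$x=\sum_{j\ge0}\rho_j+\sum_{j\ge1}P'(x_{j-1})(x_j-x_{j-1})=\lim_{j\to\infty} P(x_j)=P(x).$$

Hence $x=x_*$, and the proof is complete.

Finally we determine the order of this error and attain it with a bounded number of operations in a round. Let $\lambda=1.3247\ldots$ be the real root of $\lambda^3=\lambda+1$. Multiplying $\lambda^3-\lambda-1$ by $\lambda^2-\lambda+1$ shows that $\lambda^5=\lambda^4+1$. Note also that $\lambda^2<2$.

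**6.3. Theorem.** *Let $\varphi$ be a majorant with $c_2>0$ and $\varphi'(t_*)<1$. Then there are positive constants $b_1,b_2$, depending only on $\varphi$, such that for all large $n$*

$$\exp(-b_1\lambda^n)\le\varepsilon(\varphi,\mathrm U^n)\le\exp(-b_2\lambda^n).$$

*The lower bound remains true if only Hilbert spaces are admitted. The upper bound is achieved by a fixed number of steps of Ulm's process followed by the iteration*

$$\begin{aligned}
E_n&=1-G_{n-1}f'(x_{n-2}),\\
G_{n+1}&=G_{n-1}+E_nG_{n-1},\\
x_{n+1}&=x_{n-1}-G_{n-1}f(x_{n-1})+E_n(x_n-x_{n-1}).
\end{aligned} \tag{14}$$

Proof. Define trees by

$$\tau_1=\bullet,\qquad \tau_2=[\bullet,\bullet],\qquad \tau_3=[\tau_2,\tau_2],\qquad \tau_{n+3}=[\bullet,[\tau_n,\tau_{n+1}]] .$$

We claim that $\tau_n$ has rank $n$. This is clear for $n\le3$. If it holds for $n$ and $n+1$, the tree $[\tau_n,\tau_{n+1}]$ has the string $\Delta_n\omega(\tau_{n+1})$, of time $n+2$. Consequently

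$$\omega(\tau_{n+3})=\Delta_1\Delta_n\,\omega(\tau_{n+1}).$$

This string has time at most $n+3$. Every splitting leaves the displayed symbol $\Delta_n$ in a part of length at least two, and that part has time at least $n+2$. The rank is therefore $n+3$, as claimed.

The numbers of vertices satisfy $v_{n+3}=v_{n+1}+v_n+3$, so that $v_n=O(\lambda^n)$. By 6.1 we have $\tau_{n+1}\notin T_n$. By 4.2 and (8), every algorithm on $\ell^1(\Gamma)$ or $\ell^2(\Gamma)$ has, for some $P$, an error of at least

$$\mu(\tau_{n+1})\ge\min(c_0,c_2,1)^{v_{n+1}}.$$

This proves the lower bound.

A step of (14) takes one round. Indeed, round $n+1$ produces $f(x_n)$, $f'(x_n)$, $E_{n+1}$, $G_{n+1}$ and $x_{n+1}$ from earlier data. Put

$$\alpha_n=|x_n-x_*|,\qquad \delta_n=|1-G_nf'(x_*)|.$$

By 2.1, $|f'(x_*)^{-1}|\le(1-\varphi'(t_*))^{-1}$. The derivative is Lipschitzian in a ball about $x_*$, with radius and constant depending only on $\varphi$. From (14) we obtain

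$$1-G_{n+1}f'(x_{n-2})=E_n^2,$$

$$x_{n+1}-x_*=E_n(x_n-x_*)+G_{n-1}\big[f'(x_{n-2})(x_{n-1}-x_*)-f(x_{n-1})\big].$$

Hence there are constants $C\ge1$ and $\beta_0>0$, depending only on $\varphi$, such that

$$\delta_{n+1}\le C(\delta_{n-1}^2+\alpha_{n-2}),$$

$$\alpha_{n+1}\le C\big[(\delta_{n-1}+\alpha_{n-2})\alpha_n+(\alpha_{n-2}+\alpha_{n-1})\alpha_{n-1}\big],$$

provided the errors on the right-hand sides are at most $\beta_0$.

Let $\beta=\min(\beta_0,1/(4C))$. We show that the inequalities

$$\alpha_n\le\beta^2\,2^{-\lambda^n},\qquad \delta_n\le\beta\,2^{-\lambda^{n-3}} \tag{15}$$

are preserved. If they hold up to $n$, then $\lambda^2<2$ gives

$$\delta_{n+1}\le2C\beta^2\,2^{-\lambda^{n-2}} .$$

The relations $\lambda^{n-4}+\lambda^n=\lambda^{n-2}+\lambda^{n-1}=\lambda^{n+1}$ give

$$\alpha_{n+1}\le 4C\beta^3\,2^{-\lambda^{n+1}} .$$

Both bounds imply (15) for $n+1$.

It remains to start the iteration. In the scalar Ulm process the numbers $g_j$ increase, and they are bounded by $(1-\varphi'(t_*))^{-1}$ because $e_j\ge0$. Since $g_{2j+1}=(1+e_{2j})g_{2j}$, we have $e_{2j}\to0$. Also $t_j\to t_*$, because the increments $r_{2j+1}$ tend to zero and $g_j\ge1$.

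By 3.1 and 2.1, after a number of steps depending only on $\varphi$, Ulm's process gives a pair $x,G$ with $|x-x_*|$ and $|1-Gf'(x_*)|$ as small as we please. Renumber, and take $x_0=x_1=x_2=x$ and $G_1=G_2=G$. Then (15) holds for these initial values, and (14) may be applied for $n\ge2$. The upper bound follows, and the proof is complete.
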